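# Lossless Sketching of One-Bit Dither Samples for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how far the data of dithered one-bit matrix completion can be compressed by a linear sketch fixed in advance. An $n_1\times n_2$ matrix of rank $r$ with bounded entries is compared with $N$ uniform dithers at uniformly random locations. Only $s$ parities of the outcomes are stored, and the decoder knows the locations and the dithers. Put $n=n_1+n_2$ and $D=r(n-r)$.

For bounded rank, a smallest nonzero singular value of order $\sqrt{n_1n_2}$, and $D\le N\le\exp(n^{1/4})$, we show that $s=(1+\delta)D\log_2(N/D)+O(n)$ parities suffice for any fixed $\delta>0$. With high probability, a polynomial-time decoder recovers all $N$ bits, and recovers the matrix with root-mean-square error $O(2^{-s/((1+\delta)D)})$. If both dimensions grow and the conditioning bound is not too tight, no encoder, even an adaptive one, has a smaller leading constant.

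With no assumption on coherence or conditioning, $O(D_*\log(2N/D_*))$ parities suffice for $D_*\le N\le n_1n_2$, where $D_*=n(r+\log n)$. This is optimal up to a constant factor when $r\ge\log n$.

## I. Introduction

Matrix completion asks for a low-rank matrix given a few of its entries [2]. In recommender systems and low-power receivers, one often learns only whether an entry lies above or below a threshold. Eamaz, Yeganegi and Soltanalian [1] studied the case in which the thresholds are random dithers known to the decoder. Each one-bit sample is then a linear inequality on the matrix, and accuracy is bought with more comparisons.

Comparisons are cheap, but their outcomes must be stored or transmitted. A rank-$r$ matrix has $D$ degrees of freedom, so about $D\log_2(1/\epsilon)$ bits should describe it to accuracy $\epsilon$. Non-adaptive sampling can need order $D/\epsilon$ comparisons. Almost all outcomes are therefore redundant, but the sensor cannot tell which, because it does not know the matrix.

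The remedy proposed in [1] is randomized sketching of the one-bit data. That proposal leaves two questions open: how short can a sketch be without losing information, and can such a sketch be decoded efficiently?

### A. Prior Arts

One-bit matrix completion was introduced in [3] and developed in [4], with unknown noise acting as the dither. For known uniform dithers, [5] gives a root-mean-square error of order $\sqrt{rn/N}$ up to logarithms. This is the best published decay that we know for entry sampling. The rate $rn/N$ is attained, up to logarithms, for dense sub-Gaussian measurements [6]. These methods store one bit per comparison, so their error is polynomial in the number of stored bits. Storing a few entries at high resolution instead requires incoherence, and takes order $\mu rn\log n$ entries for a $\mu$-incoherent matrix [7], [8].

Error exponentially small in the number of bits is known in other settings. It has been obtained with adaptive thresholds [9], [10], and with $\Sigma\Delta$ quantization followed by a random encoding [11]. These schemes use dense projections and feed information back into the quantizer, and their exponents are not sharp. Without feedback, exponential accuracy is known for bandlimited signals [12] and for non-monotone quantizers [13]. The closest work in spirit is [14], which decodes the bit planes of quantized projections successively from syndromes.

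Several of our ingredients are borrowed:

- Syndrome coding with side information goes back to [15], [16], and short inner codes with an algebraic outer code to [17].
- That the next label of a $D$-parameter threshold model carries about $D/t$ nats after $t$ examples appears in [18], [19].
- Our passage from a leave-one-out bound to a high-probability bound follows [20].
- Our matrix updates use signed residuals [21], degree normalization [22] and tangent-space projection [23].

### B. Motivation and Contributions of the Paper

The sketch of [1] multiplies the system of inequalities by a Gaussian matrix. This does not preserve inequalities: the true matrix violates each sketched row with probability one half. We sketch the outcomes instead, and treat the sketch as a system of equations.

By Warren's theorem [24], rank-$r$ matrices produce at most $(CN/rn)^{rn}$ outcome patterns. A dense random parity sketch of length about $rn\log_2(CN/rn)$ therefore identifies the pattern by exhaustive search. The difficulty is to decode efficiently. Our contributions are as follows, and each guarantee holds with high probability for each fixed matrix.

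**1) Sketching without coherence or conditioning assumptions.** For every bounded rank-$r$ matrix and $D_*\le N\le n_1n_2$, a sketch of $O(D_*\log(2N/D_*))$ parities is decoded losslessly in polynomial time (Theorem 1).

**2) The exact sketch length.** For well-conditioned matrices of bounded rank and $D\le N\le\exp(n^{1/4})$, the length drops to $(1+\delta)D\log_2(N/D)+O(n)$ (Theorem 2). Each halving of the error costs $1+\delta$ stored bits per degree of freedom, with no feedback to the sensor.

**3) A sharp prediction bound.** Under the same assumptions, we predict the next bit from $t$ earlier ones with logarithmic loss $(1+O(\delta))D/t$ in polynomial time, once $t$ exceeds a constant multiple of $n$ (Proposition 2). The constant comes from the divergence theorem.

**4) Converse bounds.** Theorem 3 and Corollary 1 give the regimes in which these lengths are optimal among all encoders. Theorem 3 also shows that storing individual entries at non-adaptive locations cannot give exponential accuracy without an incoherence assumption.

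### C. Organization and Notation

Section II gives the model, Section III the algorithms, and Section IV the guarantees. Section V concludes. Proofs are in the appendices.

*Notation:* Throughout, $n=n_1+n_2$, $D=r(n-r)$ and $D_*=n(r+\log n)$, so $rn/2\le D\le rn$. The average of a quantity over all entries $e=(i,j)$ is written $\operatorname{av}$, and $|A|_p=(\operatorname{av}|A_e|^p)^{1/p}$. The operator, Frobenius and largest-entry norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. The map $\operatorname{clip}$ truncates entries to $[-1,1]$. The constants $c,C$ are absolute unless they carry subscripts, and $\log$ is the natural logarithm. Running times count arithmetic operations.

## II. One-Bit Matrix Completion

### A. Dithered One-Bit Sensing

We scale the dither range to $[-1,1]$. The samples $z_k=(e_k,\tau_k,y_k)$, $k\le N$, are independent. The location $e_k$ is uniform over all entries, the dither $\tau_k$ is uniform on $[-1,1]$, and
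$$y_k=\operatorname{sgn}(X_{e_k}-\tau_k).$$
Locations are drawn with replacement, so $N>n_1n_2$ corresponds to several dithers per entry. For $x,x'\in[-1,1]$,
$$\mathbb E\operatorname{sgn}(x-\tau)=x,\qquad \Pr\{\operatorname{sgn}(x-\tau)\ne\operatorname{sgn}(x'-\tau)\}=|x-x'|/2. \tag{1}$$

We consider the class of [1] and a well-conditioned subclass:
$$\mathcal K_r=\{X:\operatorname{rank}X\le r,\ \|X\|_{\max}\le1\},\qquad \mathcal K_{r,\kappa}=\{X\in\mathcal K_r:\sigma_r(X)\ge\sqrt{n_1n_2}/\kappa\}.$$
Membership in $\mathcal K_{r,\kappa}$ forces $r\le\kappa^2$.

### B. Sketched One-Bit Data

**Definition 1.** An *oblivious sketch* of length $s$ is a random matrix $S\in\mathbb F_2^{s\times N}$, independent of $X$ and of the samples. The encoder stores $Sy$, reading $y$ as a binary vector. The decoder receives $S$, $Sy$ and the pairs $(e_k,\tau_k)$.

**Definition 2.** A *predictor* assigns a distribution $p(\cdot\mid e,\tau)$ on $\{\pm1\}$ to each location and dither. Its *cost* on a sample is $\varphi=-\log p(y\mid e,\tau)$. It is *$(\theta,h)$-good* if $\mathbb Ee^{\theta\varphi}\le1+\theta h$ for a fresh sample.

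A $(\theta,h)$-good predictor has mean cost at most $h$.

## III. Proposed Algorithms

### A. The Sketch and the Sequential Decoder

The samples are cut into consecutive epochs, and $S$ has one diagonal block per epoch. The decoder builds a predictor from the epochs already recovered and uses it to recover the next one.

An epoch has a length $T$ and parameters $\theta,\delta\in(0,1]$ and $h>0$. If $h>1$, its bits are stored uncompressed. Otherwise put
$$\gamma=\lceil\log(\delta^{-1}\log^2N)\rceil,\qquad B=\lceil\gamma/(\theta\delta h)\rceil,\qquad \beta=Bh+\gamma/\theta .$$
Split the epoch into segments of length at most $B$, and store $\lceil(\beta+\gamma)/\log2\rceil$ uniformly random parities of each. Also store a short BCH syndrome of the whole epoch, specified in Appendix B.

For each segment, the decoder lists the strings of total cost at most $\beta$. It outputs one that matches the parities, or the most likely string if none does. It then removes the remaining errors using the BCH syndrome.

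### B. Prediction by Weighted Singular Value Thresholding

Given an estimate $\hat X$ and error bars $\omega_e>0$, let $p_0$ give the sign opposite to $\operatorname{sgn}(\hat X_e-\tau)$ the probability
$$\tfrac12\big(1+|\tau-\hat X_e|/\omega_e\big)^{-2}. \tag{2}$$
Its quality is governed by
$$\Psi(\hat X,\omega)=\operatorname{av}\big(\omega_e+(X_e-\hat X_e)^2/\omega_e\big)\ \ge\ 2|X-\hat X|_1 .$$

Suppose $\|\hat X\|_{\max}\le1$ and $|X-\hat X|_1\le\epsilon$. We update both the estimate and the error bars from $T$ new samples. Below, $K$ is a large absolute constant.

1. Take a Poisson$(T/2)$ number of the samples and keep the first one at each location. Each entry is then kept independently with probability $q=1-e^{-T/(2n_1n_2)}$.
2. Put $M_e=(y-\operatorname{sgn}(\hat X_e-\tau))/2$ on kept entries and $M_e=0$ elsewhere.
3. With $\lambda=qn_1n_2\epsilon$, set $a_i=1+\frac{n_1}{\lambda}\sum_j|M_{ij}|$ and $a'_j=1+\frac{n_2}{\lambda}\sum_i|M_{ij}|$.
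4. Let $Z$ be the best rank-$r$ approximation of $Y=\hat X+2M/q$ in the norm $(\sum_{ij} H_{ij}^2/(a_ia'_j))^{1/2}$. This is one SVD of a rescaled matrix.
5. Output $\hat X'=\operatorname{clip}(Z)$ and $\omega'_{ij}=\epsilon a_ia'_j/\sqrt K$.

### C. Prediction by Gibbs Averaging

The predictor (2) loses a constant factor. The following one, built from $t$ samples, does not. Here $L\ge1$ is a constant depending on $\kappa$ and $\delta$.

1. *Pilot.* From the first $\lceil\delta t\rceil$ samples, compute a rank-$r$ estimate $\hat X$ with $|\hat X-X|_2\le\epsilon:=LD/t$, as in Appendix D. Let $\mathcal T$ be the $D$-dimensional tangent space to the rank-$r$ matrices at $\hat X$, and put
$$\mathcal C=\{\Theta\in\mathcal T:|\Theta-\hat X|_2\le\epsilon\}.$$
2. *Padding.* Put $R=2\kappa(1+\epsilon\sqrt n)$ and $\bar t=\lfloor(1-3\delta)Rt\rfloor$. Form a new sequence $z_1,\dots,z_{\bar t}$. With probability $1/R$, each term is the next unused real sample. Otherwise it has a uniform location, a dither uniform on $[-R,R]\setminus[-1,1]$, and the known label $-\operatorname{sgn}\tau$. The result is an i.i.d. sample with dither range $[-R,R]$.
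3. *Gibbs measures.* With $\xi=\delta D/t$, put $\ell_z(\Theta)=(y(\tau-\Theta_e))^+/\xi$. Let $\pi_u$ have density proportional to $\exp(-\sum_{k\le u}\ell_{z_k})$ on $\mathcal C$. For a probability measure $\pi$ on $\mathcal C$, define
$$g_\pi(z)=\int e^{-\ell_z}d\pi,\qquad p_\pi(y\mid e,\tau)=\frac{g_\pi(e,\tau,y)}{g_\pi(e,\tau,1)+g_\pi(e,\tau,-1)} .$$
4. *Averaging.* Let $\bar p$ be the average of $p_{\pi_{u-1}}$ over the last $J=\lceil\delta\bar t\rceil$ values of $u$. Output $p=(1-\eta)\bar p+\eta p_0$, where $\eta=\delta/L$ and $p_0$ is (2) with $\omega\equiv\epsilon$.

The measures $\pi_u$ are log-concave, so the integrals can be estimated by sampling.

## IV. Theoretical Discussion

### A. Sketching Guarantees

**Theorem 1.** *Let $D_*\le N\le n_1n_2$. There are an oblivious sketch, depending only on $(n_1,n_2,r,N)$, of length*
$$s\le CD_*\log(2N/D_*),$$
*and a polynomial-time decoder with the following property. Let $\|X\|_{\max}\le1$, and let $X$ be within $|\cdot|_2$-distance $D_*/N$ of a matrix of rank at most $r$. With probability at least $1-Cn^{-2}$, the decoder returns all of $y_1,\dots,y_N$ and a matrix $\bar X$ with*
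$$|\bar X-X|_1\le CD_*/N\le Ce^{-cs/D_*}.$$

This covers every $X\in\mathcal K_r$. It also covers arbitrary fixed pre-quantization noise at the level of the target accuracy, provided the noisy entries stay in the dither range.

**Theorem 2.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. Let $n\ge C_{\kappa,\delta}$ and $D\le N\le\exp(n^{1/4})$. There are an oblivious sketch, depending only on $(n_1,n_2,r,N,\kappa,\delta)$, of length*
$$s\le(1+\delta)D\log_2(N/D)+C_{\kappa,\delta}\,n,$$
*and a decoder running in time $C_{\kappa,\delta}N^C$ with the following property. For each $X\in\mathcal K_{r,\kappa}$, with probability at least $1-n^{-2}$, the decoder returns all of $y_1,\dots,y_N$ and a matrix $\bar X$ with*
$$|\bar X-X|_2\le C_\kappa n/N\le C_{\kappa,\delta}\,2^{-s/((1+\delta)D)}.$$

The proofs are in Appendices C and F.

### B. Converse Bounds

**Theorem 3.** *(a) Suppose a scheme stores $s$ bits, which may be any function of $X$ and of shared randomness. Suppose it achieves $|\bar X-X|_1\le\epsilon$ with probability at least $1/2$ for each $X$ in a class. If the class is $\mathcal K_r$, then*
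$$s\ge\frac{rn}{2}\log_2\frac1{4e\epsilon}-1 .$$
*If the class is $\mathcal K_{r,\kappa}$ with $\kappa\ge10r$, and if $\delta\le1/2$ and $\min(n_1,n_2)\ge r/\delta$, then*
$$s\ge(1-\delta)\,rn\log_2\frac{\delta}{64er\epsilon}-1 .$$

*(b) Let $rn\le m'\le n_1n_2/2$. Suppose a scheme reads at most $m'$ entries, to any precision, at locations chosen independently of $X$. Then $\mathbb E|\bar X-X|_1\ge rn/(16m')$ for some $X\in\mathcal K_r$.*

Part (b) applies to subsampling, to multi-bit quantization, and to adaptive thresholds at non-adaptive locations. It also shows that the error in Theorem 1 has the optimal order for $N$ comparisons when $r\ge\log n$ and $N\le n_1n_2/2$.

**Corollary 1.** *Let $s^*$ be the least number of bits from which $y_1,\dots,y_N$ can be recovered with probability at least $3/4$ for each matrix in a class, using any encoder and any decoder that know the locations and dithers.*

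*(i) On $\mathcal K_{r,\kappa}$ with fixed $r$ and $\kappa\ge10r$, if $\min(n_1,n_2)\to\infty$, $N/n\to\infty$ and $\log N\le n^{1/4}$, then $s^*=(1+o(1))D\log_2(N/D)$.*

*(ii) On $\mathcal K_r$, if $n\ge C$, $r\ge\log n$ and $CD\le N\le n_1n_2$, then $s^*$ has order $D\log(N/D)$.*

Both results are proved in Appendix G.

### C. Analysis of the Proposed Algorithms

Theorems 1 and 2 rest on three statements, proved in Appendices B, C and E.

**Lemma 1.** *Let $N\ge16$ and $T\le N$. The block of Section III-A has at most*
$$(1+C\delta)\,Th/\log2+C_{\theta,\delta}\log^3N$$
*rows. Given a $(\theta,h)$-good predictor independent of the epoch and of the block, the decoder recovers the epoch with probability at least $1-2N^{-3}$, in time $C_{\theta,\delta}N^C$.*

**Proposition 1.** *(i) The predictor (2) satisfies $\mathbb E[p_0^{-1/2}-1]\le\Psi$, so it is $(\frac12,2\Psi)$-good.*

*(ii) Let $X$ and $\hat X$ have entries in $[-1,1]$, with $|X-\hat X|_1\le\epsilon\le2$. Let $X$ be within $|\cdot|_2$-distance $\epsilon/K$ of a matrix of rank at most $r$, and let $KD_*/\epsilon\le T\le n_1n_2$. Then the update of Section III-B gives $\Psi(\hat X',\omega')\le\epsilon/2$ with probability at least $1-Cn^{-3}$.*

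**Proposition 2.** *Fix $\kappa\ge1$ and $0<\delta\le1/10$. There are $\theta=\theta(\kappa,\delta)>0$ and $t_0\in[D,C_{\kappa,\delta}n]$ such that the following holds for $n\ge C_{\kappa,\delta}$, $t_0\le t\le N\le\exp(n^{1/4})$ and $X\in\mathcal K_{r,\kappa}$. The predictor of Section III-C can be implemented in time $C_{\kappa,\delta}N^C$, and with probability at least $1-N^{-3}$ it is $(\theta,(1+C\delta)D/t)$-good.*

Summing the cost $D/t$ over $t$ gives $D\log(N/D)$, which is the source of the constant in Theorem 2. A bound on the total cost alone would not suffice for our decoder, because the sketch must allot its parities to each epoch in advance.

## V. Discussion

Non-adaptive one-bit sampling is wasteful in comparisons, but need not be wasteful in storage. In the regimes of Corollary 1, a fixed linear map removes the redundancy, and its output can be decoded in polynomial time.

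The results have several limits. They are not uniform over all matrices for one draw of the sketch. The sharp constant is proved only for bounded rank and conditioning, and Theorem 1 loses a factor $(\log n)/r$ when $r<\log n$. The decoding time is polynomial in $N$ rather than in $s$. We have not optimized its exponent and report no experiments. Noise above the target accuracy is not treated.

## Appendix A: Standard Tools

**(T1)** Let $w_u\in[0,b]$ be an adapted sequence with conditional means $\bar w_u$. For $\delta\in(0,1]$ and $\gamma>0$, each of
$$\sum w_u\le(1+\delta)\sum\bar w_u+b\gamma/\delta,\qquad \sum\bar w_u\le(1+\delta)\Big(\sum w_u+b\gamma/\delta\Big)$$
holds with probability at least $1-e^{-\gamma}$. This is Markov's inequality combined with the conditional bound $\mathbb Ee^{\pm\delta w_u/b}\le\exp((e^{\pm\delta}-1)\bar w_u/b)$.

**(T2)** [25, Cor. 3.12 and Rem. 3.13] Let $W$ have independent centered entries bounded by $1$, with all row and column sums of variances at most $v$. Then $\Pr\{\|W\|>C\sqrt v+x\}\le ne^{-x^2/C}$.

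**(T3)** [26] Let $F=\sup_f\frac1T\sum_{k\le T}(f(z_k)-\mathbb Ef)$ for i.i.d. $z_k$, over a separable symmetric class with $|f|\le b$ and $\mathbb Ef^2\le v$. With probability at least $1-e^{-x}$, we have $F\le2\mathbb EF+C\sqrt{xv/T}+Cxb/T$.

**(T4)** Let $\gamma_2(A)$ be the minimum, over factorizations $A=A_1A_2^\top$, of the product of the largest row norms of $A_1$ and $A_2$. This norm has a semidefinite description, and $\gamma_2\le\sqrt r$ on $\mathcal K_r$ [27]. Grothendieck's inequality gives $\langle G,A\rangle\le2\gamma_2(A)\max u^\top Gv$, with the maximum over sign vectors $u,v$.

**(T5)** [28] There is an explicit binary matrix with $T$ columns and at most $J_0\lceil\log_2(T+1)\rceil$ rows such that every vector of weight at most $J_0$ is recovered from its image in polynomial time.

**(T6)** [29] Let $V$ be convex and Lipschitz on the unit ball of $\mathbb R^D$. One can sample from the density proportional to $e^{-V}$, within total variation $\zeta$, in time polynomial in $D$, the Lipschitz constant and $1/\zeta$.

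## Appendix B: Proof of Lemma 1

The case $h>1$ is trivial, so let $h\le1$. There are $\nu=\lceil T/B\rceil$ segments. Since $\gamma/\theta\le\delta Bh$, each has at most $(1+3\delta)Bh/\log2$ parities. Also $\nu Bh\le Th+Bh$ and $\beta\le3\gamma/(\theta\delta)$.

The total cost $\Phi$ of the true string in a segment satisfies $\mathbb Ee^{\theta\Phi}\le e^{\theta Bh}$. Hence
$$\Pr\{\Phi>\beta\}\le e^{-\gamma},\qquad \Pr\{\Phi>\beta+4\theta^{-1}\log N\}\le N^{-4}. \tag{3}$$

At most $e^\beta$ strings have cost at most $\beta$, because their predicted probabilities sum to at most one. They can be listed by depth-first search, since a prefix extends to such a string exactly when its cheapest completion is one. This takes time $e^\beta N^C\le C_{\theta,\delta}N^{C+1}$.

Each wrong string in the list matches the parities with probability at most $e^{-\beta-\gamma}$. So a segment is decoded wrongly with probability at most $2e^{-\gamma}$, independently of the others. By (T1), at most $4e^{-\gamma}\nu+3\log N$ segments are wrong, except with probability $N^{-3}$.

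A string of cost $x$ differs from the most likely string in at most $x/\log2$ places. By (3), except with probability $N^{-3}$, every segment therefore has at most $(2\beta+4\theta^{-1}\log N)/\log2$ wrong bits. The total number of wrong bits is then at most
$$J_0=\big\lceil C(e^{-\gamma}\nu+\log N)(\beta+\theta^{-1}\log N)\big\rceil .$$

Use (T5) with this $J_0$. Subtracting the syndrome of the tentative output from the stored syndrome gives the syndrome of the error, which is then corrected. Since $\beta+\theta^{-1}\log N\le3Bh\log N$ and $e^{-\gamma}\log^2N\le\delta$, the syndrome has at most $C\delta\nu Bh+C_{\theta,\delta}\log^3N$ bits. Adding the segment parities gives the stated number of rows. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1(i).* Fix an entry, and write $\Delta=X_e-\hat X_e$ and $x=|\tau-\hat X_e|$.

If the label agrees with $\operatorname{sgn}(\hat X_e-\tau)$, then $p_0^{-1/2}-1$ is at most the quantity (2). The integral of (2) over all $\tau$ is $\omega_e$.

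The label disagrees only for $\tau$ between $\hat X_e$ and $X_e$. There $p_0^{-1/2}=\sqrt2(1+x/\omega_e)$, whose integral is
$$\sqrt2\big(|\Delta|+\Delta^2/(2\omega_e)\big)\le\sqrt2\big(\omega_e/2+\Delta^2/\omega_e\big).$$
Add the two integrals, multiply by the dither density $1/2$, and average over entries. ∎

*Proof of Proposition 1(ii).* The Poisson number exceeds $T$ with probability at most $e^{-cT}$, which we discard. We have $q\ge T/(4n_1n_2)$, so $\lambda\ge KD_*/4$.

Put $\Delta=X-\hat X$. The entries of $M$ are independent and take values in $\{0,\operatorname{sgn}\Delta_e\}$. By (1), $\mathbb EM=q\Delta/2$. Hence $Y=X+2(M-\mathbb EM)/q$ and $\mathbb E\sum_e|M_e|\le\lambda/2$.

Apply (T1) with $\gamma=\lambda/n\ge(K/4)\log n$ to each row, each column and the whole matrix. With probability at least $1-n^{-3}$,
$$\mathbb Ea_i\le3a_i,\qquad \mathbb Ea'_j\le3a'_j,\qquad \frac1{n_1}\sum_ia_i\le3,\qquad \frac1{n_2}\sum_ja'_j\le3 .$$

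Let $W_{ij}=(M-\mathbb EM)_{ij}/\sqrt{\mathbb Ea_i\,\mathbb Ea'_j}$. Its row sums of variances are at most $\lambda/n_1$, and its column sums are at most $\lambda/n_2$. With $n_0=\min(n_1,n_2)$, (T2) gives $\|W\|\le C\sqrt{\lambda/n_0}$ with probability at least $1-n^{-3}$.

Let a tilde denote division of entry $(i,j)$ by $\sqrt{a_ia'_j}$. Then $\|\tilde Y-\tilde X\|\le6\|W\|/q$. Let $X^\circ$ be the low-rank approximant of $X$, and put $H=\tilde Z-\tilde X^\circ$, which has rank at most $2r$. Optimality of $Z$ gives
$$\|H\|_F^2\le2\langle\tilde Y-\tilde X^\circ,H\rangle\le2\big(\sqrt{2r}\,\|\tilde Y-\tilde X\|+\|\tilde X-\tilde X^\circ\|_F\big)\|H\|_F .$$
The weights are at least one, and clipping does not increase any entrywise error. Therefore
$$\operatorname{av}\frac{(X-\hat X')_{ij}^2}{a_ia'_j}\le C\Big(\frac{r\epsilon}{qn_0}+\frac{\epsilon^2}{K^2}\Big)\le C\Big(\frac{rn\epsilon}{T}+\frac{\epsilon^2}{K^2}\Big)\le\frac{C\epsilon^2}{K}.$$
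It follows that $\Psi(\hat X',\omega')\le(9+C)\epsilon/\sqrt K\le\epsilon/2$ for large $K$. ∎

*Proof of Theorem 1.* For $k\ge0$, let epoch $k$ have length $T_k=2^k\lceil KD_*\rceil$, with the last epoch truncated. Put $\epsilon_k=2^{1-k}$. Start from $\hat X=0$ and $\omega\equiv1$, for which $\Psi\le\epsilon_0$.

Suppose $\Psi\le\epsilon_k$ before epoch $k$. By Proposition 1(i) and Lemma 1, with $\theta=1/2$, $\delta=1$ and $h=2\epsilon_k$, the epoch is recovered from $CT_k\epsilon_k+C\log^3N\le CD_*$ parities.

If the epoch is complete, then $T_k\le N\le n_1n_2$, $T_k\epsilon_k\ge KD_*$ and $D_*/N\le\epsilon_k/K$. Proposition 1(ii), applied to the true bits, gives $\Psi\le\epsilon_{k+1}$.

There are at most $C\log(2N/D_*)$ epochs, and a union bound gives the stated probability. After the last complete epoch, $2|\hat X-X|_1\le\Psi\le CD_*/N$. The exponential form follows from the bound on $s$. ∎

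## Appendix D: The Pilot Estimate

Let $X\in\mathcal K_{r,\kappa}$, and let $\Pi(Y)$ be the best rank-$r$ approximation of $\operatorname{clip}(Y)$. Then $|\Pi(Y)-X|_2\le2|Y-X|_2$.

**Lemma 2.** *Let $\hat X=\Pi(Y)$ satisfy $|\hat X-X|_2\le\epsilon\le1/(2\kappa)$. Let $\mathcal T$ be its tangent space, and put $Q=X-P_{\mathcal T}X$. Then*
$$\|\hat X\|_{\max}\le2\kappa,\qquad \|H\|_{\max}\le2\kappa\sqrt n\,|H|_2\ \ (H\in\mathcal T),$$
$$|Q|_2\le\kappa\epsilon^2,\qquad \|Q\|_{\max}\le3\kappa^2\sqrt n\,\epsilon .$$

*Proof.* The rows of $\hat X$ are projections of rows of $\operatorname{clip}(Y)$, so they have norm at most $\sqrt{n_2}$. Likewise its columns have norm at most $\sqrt{n_1}$. Also $\sigma_r(\hat X)\ge\sqrt{n_1n_2}/(2\kappa)$.

Its singular vector matrices $U$ and $V$ therefore have row norms at most $2\kappa/\sqrt{n_1}$ and $2\kappa/\sqrt{n_2}$. This gives the first bound. For a matrix unit $E_e$, it also gives $\|P_{\mathcal T}E_e\|_F^2\le4\kappa^2n/(n_1n_2)$, which is the second bound.

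Put $\Delta=X-\hat X$, $P=I-UU^\top$ and $P'=I-VV^\top$. With $X^\dagger$ the pseudoinverse,
$$Q=PXP'=(PX)X^\dagger(XP'),\qquad PX=P\Delta,\qquad XP'=\Delta P' .$$
Since $\|X^\dagger\|\le\kappa/\sqrt{n_1n_2}$, the third bound follows. For the fourth, the rows of $PX$ have norm at most $3\kappa\sqrt{n_2}$, and the columns of $\Delta P'$ have norm at most $\|\Delta\|_F$. ∎

**Lemma 3.** *From $t\ge C_\kappa n$ samples, one can compute in polynomial time a matrix $\hat X=\Pi(Y)$ such that $|\hat X-X|_2\le C_\kappa n/t$ with probability at least $1-(1+\log_2t)e^{-\sqrt n}$.*

*Proof. Initialization.* From $T$ samples form $G=\frac{n_1n_2}{T}\sum_ky_kE_{e_k}$, which has mean $X$. Let $X'$ minimize $|X'-G|_2$ subject to $\gamma_2(X')\le\sqrt r$.

By Hoeffding's inequality and a union bound over the $2^n$ pairs of sign vectors,
$$\max_{u,v}\frac{u^\top(G-X)v}{n_1n_2}\le2\sqrt{n/T}$$
with probability at least $1-e^{-n}$. Optimality of $X'$ and (T4) give
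$$|X'-X|_2^2\le2\operatorname{av}\big((G-X)_e(X'-X)_e\big)\le16\sqrt{rn/T}.$$
So $T=C_\kappa n$ samples give $|\Pi(X')-X|_2\le1/(8\kappa)$.

*Refinement.* Suppose $\hat X=\Pi(Y)$ has $|\hat X-X|_2\le\epsilon\le1/(8\kappa)$. Put $X'=\operatorname{clip}(\hat X)$ and $y'_k=\operatorname{sgn}(X'_{e_k}-\tau_k)$. From $T$ fresh samples form
$$G=X'+\frac{n_1n_2}{T}\sum_k(y_k-y'_k)E_{e_k},$$
which has mean $X$ by (1).

The quantity $F=|P_{\mathcal T}(G-X)|_2$ is the supremum in (T3) for the functions $f_H(z)=(y-y')H_e$, where $H\in\mathcal T$ and $|H|_2\le1$. By Lemma 2 and (1), we have $|f_H|\le4\kappa\sqrt n$ and
$$\mathbb Ef_H^2=2\operatorname{av}\big(H_e^2|X-X'|_e\big)\le4\kappa\sqrt n\,\epsilon .$$
Since $F$ is the Euclidean norm of a centered average and $\Pr\{y\ne y'\}\le\epsilon/2$, we also have $\mathbb EF^2\le8\kappa^2n\epsilon/T$.

Apply (T3) with $x=\sqrt n$, and use Lemma 2 again. With probability at least $1-e^{-\sqrt n}$,
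$$|\Pi(P_{\mathcal T}G)-X|_2\le2\kappa\epsilon^2+C\kappa\big(\sqrt{n\epsilon/T}+n/T\big).$$
This is at most $\epsilon/2$ for $T=\lceil C\kappa^2n/\epsilon\rceil$. Repeat while samples remain. The batch sizes grow geometrically, which gives the claim. ∎

## Appendix E: Proof of Proposition 2

Choose $L$ so that Lemma 3 gives $|\hat X-X|_2\le\epsilon=LD/t$, and condition on such a pilot. Choose $t_0$ large enough that Lemma 3 applies, $\epsilon\le1/(2\kappa)$, and $\kappa\epsilon^2\le\delta^2D/t$. The padding step runs out of real samples with probability at most $e^{-c\delta^2t}$, so we may treat the padded sequence as i.i.d.

Put $X^\circ=P_{\mathcal T}X$ and $Q=X-X^\circ$. Since $\hat X\in\mathcal T$, we have $X^\circ\in\mathcal C$. By Lemma 2, every $\Theta\in\mathcal C$ has $\|\Theta\|_{\max}\le R$, and
$$|Q|_2\le\delta^2D/t,\qquad \frac{\|Q\|_{\max}+\|\Theta-X^\circ\|_{\max}}{\xi}\le b:=\frac{7\kappa^2L\sqrt n}{\delta}. \tag{4}$$

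For a probability measure $\pi$ on $\mathcal C$, define
$$w_\pi(z)=\ell_z(X^\circ)+\frac1{g_\pi(z)}\int\langle\nabla\ell_z(\Theta),\Theta-X^\circ\rangle\,e^{-\ell_z(\Theta)}\,d\pi(\Theta).$$
Convexity of $\ell_z$ gives $w_\pi\ge0$. Since $\ell_z(X)=0$, (4) gives $w_\pi\le b$. Let $\bar w(\pi)$ be the mean of $w_\pi(z)$ over a fresh padded sample.

### Step 1: A deterministic leave-one-out bound

Let $V=\sum_{k\le u}\ell_{z_k}$, and let $\pi_{u,-k}$ be the Gibbs measure with $z_k$ omitted. The vector field $(\Theta-X^\circ)e^{-V}$ has divergence
$$\big(D-\langle\nabla V,\Theta-X^\circ\rangle\big)e^{-V}$$
on $\mathcal T$. Its flux out of $\mathcal C$ is nonnegative, because $\mathcal C$ is convex and contains $X^\circ$. Hence $\int\langle\nabla V,\Theta-X^\circ\rangle\,d\pi_u\le D$. This is a one-sided form of the classical equipartition identity.

Now $d\pi_u=e^{-\ell_{z_k}}d\pi_{u,-k}/g_{\pi_{u,-k}}(z_k)$ for each $k\le u$. Summing over $k$ gives
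$$\sum_{k\le u}w_{\pi_{u,-k}}(z_k)\le D+\Lambda,\qquad \Lambda:=\sum_{k\le\bar t}\ell_{z_k}(X^\circ). \tag{5}$$

### Step 2: Integrating over the dither

Put
$$\mathcal S(\pi)=\operatorname{av}\int_{-R}^R-\log g_\pi\big(e,\tau,\operatorname{sgn}(X_e-\tau)\big)\,d\tau .$$
We claim that
$$(1-\delta)\,\mathcal S(\pi)\le2R\,\bar w(\pi)+|Q|_2^2/(\delta\xi). \tag{6}$$

Fix $e$ and consider $\tau\in[X_e,R]$. There $y=-1$ and $\ell_z=(\Theta_e-\tau)^+/\xi$. The function $f(\tau)=-\log g_\pi(e,\tau,-1)$ is nonnegative, vanishes at $R$, and satisfies
$$-f'(\tau)=\frac1{\xi g_\pi}\int\mathbb 1_{\{\Theta_e>\tau\}}e^{-\ell_z}d\pi\in[0,1/\xi].$$

On the event $\Theta_e>\tau$ we have $\Theta_e-X^\circ_e\ge\tau-X^\circ_e$. Hence $w_\pi\ge-(\tau-X_e^\circ)f'(\tau)$. Integration by parts gives
$$\int_{X_e}^Rw_\pi\,d\tau\ge\int_{X_e}^Rf\,d\tau+Q_e\,f(X_e).$$

The Lipschitz bound on $f$ gives $\int_{X_e}^Rf\ge\xi f(X_e)^2/2$. Therefore
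$$|Q_e|f(X_e)\le\delta\int_{X_e}^Rf+\frac{Q_e^2}{2\delta\xi}.$$
The range $\tau\in[-R,X_e]$ is symmetric. Adding the two ranges and averaging over $e$ proves (6).

The denominator of $p_\pi$ equals $1+\int e^{-|\Theta_e-\tau|/\xi}d\pi$. The integral of its logarithm over $\tau$ is at most $2\xi$. A real sample has dither density $1/2$ on $[-1,1]$, so
$$\mathbb E[-\log p_\pi]\le\mathcal S(\pi)/2+\xi. \tag{7}$$

### Step 3: From leave-one-out to high probability

Put $\gamma=\delta^3D/b\ge c_{\kappa,\delta}\sqrt n$. By (4),
$$\mathbb E\Lambda\le\frac{\bar t\,|Q|_2^2}{4R\xi}\le\frac{\delta^3D}4 .$$
So (T1) gives $\Lambda\le\delta D$, except with probability $e^{-\gamma}$.

Put $w_u=w_{\pi_{u-1}}(z_u)$. The sums below run over the last $J$ values of $u$, all of which satisfy $u\ge(1-\delta)\bar t$.

Let $\mathcal G_u$ be generated by the multiset $\{z_1,\dots,z_u\}$ and by $z_{u+1},\dots,z_{\bar t}$. These $\sigma$-fields increase as $u$ decreases, and $w_u$ is $\mathcal G_{u-1}$-measurable. Exchangeability and (5) give $\mathbb E[w_u\mid\mathcal G_u]\le(D+\Lambda)/u$. Applying (T1) backward in time yields
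$$\sum w_u\le(1+C\delta)JD/\bar t+\delta^2D .$$

Forward in time, the conditional mean of $w_u$ is $\bar w(\pi_{u-1})$. So (T1) also yields
$$\sum\bar w(\pi_{u-1})\le(1+\delta)\Big(\sum w_u+\delta^2D\Big).$$

Since $J\ge\delta\bar t$, with probability at least $1-3e^{-\gamma}$ we obtain
$$\frac1J\sum\bar w(\pi_{u-1})\le(1+C\delta)\frac D{\bar t}.$$
Combine this with (4), (6), (7), the bound $R/\bar t\le(1+C\delta)/t$, and convexity of $-\log$. The result is
$$\mathbb E[-\log\bar p]\le(1+C\delta)D/t .$$

### Step 4: Implementation and tails

By Proposition 1(i), $\mathbb E[p_0^{-1/2}-1]\le2\epsilon$, so $\mathbb E[-\log p_0]\le4\epsilon$. By convexity, the cost $\varphi$ of $p$ satisfies
$$\mathbb E\varphi\le(1+C\delta)D/t+4\eta\epsilon\le(1+C\delta)D/t. \tag{8}$$

To compute the predictor, replace each $\pi_{u-1}$ by the empirical measure of $N^{11}$ draws from (T6). Take $\zeta=N^{-20}$, so that all draws may be treated as exact except with probability $N^{-4}$.

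The function $e^{-\ell_z}$ is monotone in $\Theta_e$ with values in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality [30] and a union bound over $e$ and $u$, every value of $g$ is then accurate to $N^{-5}$, except with probability $N^{-4}$.

The denominators of $p_\pi$ are at least one, and $p\ge\eta p_0\ge c_{\kappa,\delta}N^{-2}$. Each cost therefore changes by at most $C_{\kappa,\delta}N^{-3}$. So the computed predictor also satisfies (8), and it still satisfies $p\ge\eta p_0$.

It remains to bound the exponential moment. For $\theta\le1/4$,
$$e^{\theta\varphi}\le1+\theta\varphi+\theta^2\varphi^2e^{\varphi/4}.$$
If $p_0(y\mid e,\tau)\ge1/4$, then $\varphi\le\log(4/\eta)$, so $\varphi^2e^{\varphi/4}\le C_\eta\varphi$. Otherwise
$$\varphi^2e^{\varphi/4}\le Ce^{\varphi/2}\le C\eta^{-1/2}(p_0^{-1/2}-1).$$
Hence $\mathbb E[\varphi^2e^{\varphi/4}]\le C_{\kappa,\delta}D/t$. A small enough $\theta(\kappa,\delta)$ makes $p$ a $(\theta,(1+C\delta)D/t)$-good predictor.

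Since $\log N\le n^{1/4}$, the failure probabilities sum to at most $N^{-3}$ for $n\ge C_{\kappa,\delta}$. ∎

## Appendix F: Proof of Theorem 2

Store the first $\min(N,t_0)$ bits uncompressed. Then use epochs with endpoints
$$t_{k+1}=\min(N,\,t_k+\lceil\delta t_k\rceil).$$
For each epoch, apply Proposition 2 to the first $t_k$ samples, and apply Lemma 1 with $h=(1+C\delta)D/t_k$.

Since $(t_{k+1}-t_k)/t_k\le(1+2\delta)\log(t_{k+1}/t_k)$, this epoch uses at most
$$(1+C\delta)D\log_2(t_{k+1}/t_k)+C_{\kappa,\delta}\log^3N$$
parities. There are at most $C\delta^{-1}\log N$ epochs, and $\log^4N\le n$. Summing, and replacing $\delta$ by $\delta/C$, gives the stated length.

Each epoch fails with probability at most $3N^{-3}$. Once all bits are recovered, Lemma 3 gives $\bar X$. If $N$ is too small for Lemma 3, take $\bar X=0$. A union bound gives the stated probability, and the exponential form follows from the bound on $s$. ∎

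## Appendix G: Proofs of Theorem 3 and Corollary 1

We may assume $n_1\ge n_2$.

*Proof of Theorem 3(a).* Suppose the class contains matrices $X(\vartheta)$, $\vartheta\in[-\rho,\rho]^d$, such that
$$\|\vartheta-\vartheta'\|_1/d\le\chi\,|X(\vartheta)-X(\vartheta')|_1 .$$
Draw $\vartheta$ uniformly, and fix a value of the shared randomness for which the scheme succeeds with probability at least $1/2$.

The parameters served by one of the $2^s$ outputs lie in an $\ell_1$-ball of radius $2\chi\epsilon d$. This ball has volume at most $(4e\chi\epsilon)^d$. Comparing with the volume of the cube gives
$$s\ge d\log_2\frac{\rho}{2e\chi\epsilon}-1. \tag{9}$$

For $\mathcal K_r$, take $r$ disjoint groups of $\lfloor n_2/r\rfloor$ columns. Give each row one free value in $[-1,1]$ on each group, and put zeros elsewhere. Then (9) applies with $d=rn_1\ge rn/2$, $\rho=1$ and $\chi=2$.

For $\mathcal K_{r,\kappa}$, let $X=\frac12A_1A_2^\top$, with $A_l\in\mathbb R^{n_l\times r}$ built as follows. Let its rows cycle through the standard basis of $\mathbb R^r$. Call the first $\lfloor\delta n_l/r\rfloor$ cycles anchors. To each entry of every other row, add a free parameter in $[-\frac1{4r},\frac1{4r}]$.

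Then $\|X\|_{\max}\le1$, and $\sigma_r(A_l)\ge(2^{-1/2}-\frac14)\sqrt{n_l/r}$. Hence $\sigma_r(X)\ge\sqrt{n_1n_2}/(10r)$.

Each free parameter of $A_1$ appears, halved and shifted by a known constant, in at least $\delta n_2/(2r)$ entries of the anchor columns of $X$. The same holds for $A_2$ and the anchor rows, with $n_1$ in place of $n_2$. Thus
$$|X(\vartheta)-X(\vartheta')|_1\ge\frac{\delta}{4rn}\|\vartheta-\vartheta'\|_1 .$$
So (9) applies with $d\ge(1-\delta)rn$, $\rho=1/(4r)$ and $\chi=8/\delta$. ∎

*Proof of Theorem 3(b).* Put $k=\lfloor n_1n_2/(2m')\rfloor\ge n_1n_2/(4m')$, so that $rk\le n_2$. Choose $r$ disjoint groups of $k$ columns uniformly at random. Give each row an independent random sign on each group, and put zeros elsewhere. This matrix lies in $\mathcal K_r$.

A given group contains at most $m'k/n_2\le n_1/2$ read entries on average. So, on average, it is unread in at least $n_1/2$ rows. In such a row its sign is independent of everything observed, and the expected absolute error is at least one on each of its $k$ entries. Hence
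$$\mathbb E|\bar X-X|_1\ge\frac{rk}{2n_2}\ge\frac{rn}{16m'} .$$
Some realization of $X$ attains this bound. ∎

*Proof of Corollary 1.* The upper bounds are Theorems 2 and 1.

For the lower bounds, follow any lossless code by the estimator of Lemma 3 in case (i), or by the updates in the proof of Theorem 1 in case (ii). The result is a scheme as in Theorem 3(a), with $\epsilon=C_\kappa n/N$ or $\epsilon=CD_*/N$ respectively. In case (i), let $\delta\to0$ after taking the limit. In case (ii), use $D_*\le4D$. ∎

## References

[1] A. Eamaz, F. Yeganegi, and M. Soltanalian, "Matrix completion from one-bit dither samples," arXiv:2310.03224, 2023.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Inf. Inference*, 2014.

[4] T. Cai and W.-X. Zhou, "A max-norm constrained minimization approach to 1-bit matrix completion," *J. Mach. Learn. Res.*, 2013.

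[5] J. Chen, C.-L. Wang, M. K. Ng, and D. Wang, "High dimensional statistical estimation under uniformly dithered one-bit quantization," arXiv:2202.13157.

[6] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[7] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[8] H. Yan *et al.*, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[9] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

[10] S. Foucart and R. Lynch, "Recovering low-rank matrices from binary measurements," *Inverse Probl. Imaging*, 2019.

[11] E. Lybrand and R. Saab, "Quantization for low-rank matrix recovery," arXiv:1709.09803.

[12] Z. Cvetković, I. Daubechies, and B. F. Logan, "Single-bit oversampled A/D conversion with exponential accuracy in the bit rate," *IEEE Trans. Inf. Theory*, 2007.

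[13] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[14] M. Goukhshtein, P. T. Boufounos, T. Koike-Akino, and S. C. Draper, "Distributed coding of quantized random projections," *IEEE Trans. Signal Process.*, 2020.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[16] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Inf. Theory*, 1974.

[17] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

[18] S. Amari, "A universal theorem on learning curves," *Neural Networks*, 1993.

[19] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Mach. Learn.*, 1994.

[20] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," *Proc. FOCS*, 2023.

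[21] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[22] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Struct. Algorithms*, 2017.

[23] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, "Guarantees of Riemannian optimization for low rank matrix completion," *Inverse Probl. Imaging*, 2020.

[24] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[25] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[26] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, 2002.

[27] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, 2007.

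[28] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[29] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," *Proc. FOCS*, 2006.

[30] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.
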